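# The Exact Limit of Chi-Squared Domain Adaptation Bounds in a PAC-Bayesian Context

Claude

*Autonomous unpublished manuscript*

**Abstract.** Germain et al. [1] control the target risk of a posterior by its source risk, its source joint error, its domain disagreement and the $\chi^2$ divergence between the domains. We determine the best target risk that any learner can guarantee from these quantities, given $m$ source labels and $n$ candidate posteriors. For every pair of atomless marginals, our lower and upper bounds agree up to a factor that tends to $1$ with $n$, uniformly in all other parameters. We deduce that the term $\sqrt{\chi^2\times\text{joint error}}$ is unavoidable, with constant $1$, even under covariate shift with a known density ratio. We also show that an unsupervised estimate of $\chi^2$ should be subtracted from the divergence in this term, and that a small domain disagreement is worth at most a factor $2$.

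## 1 Introduction

In unsupervised domain adaptation (DA), labels come from a source distribution while predictions are evaluated on a target one. Germain et al. [1] bounded the unobservable term of their PAC-Bayesian DA bound by means of the $\chi^2$ divergence. They proposed to build algorithms on this result, possibly estimating the divergence from unlabeled data. We ask how good such an algorithm can be.

Earlier lower bounds for DA establish impossibility [4] or determine rates [5, 6]. Rates are also known for learning against a divergence ball without target data [7, 8]. Exact constants are classical in the absence of shift, for prediction with expert advice [9, 10]. To our knowledge, the minimax value under a $\chi^2$ shift was not known. We compute it for each pair of marginals, allowing both the inputs and the labels to shift.

Section 2 fixes the notation. Section 3 recalls the known bounds and states the problem, which Section 4 solves.

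## 2 PAC-Bayesian Setting

Let $X\subseteq\mathbb R^d$ and $Y=\{-1,+1\}$. A posterior $\rho$ is a distribution on a set $\mathcal H$ of voters $h:X\to Y$, and its average vote is $M_\rho(x)=\mathbf E_{h\sim\rho}h(x)$. All maps are assumed measurable. On a domain $P$ with marginal $D$, the Gibbs risk, the joint error and the disagreement of $\rho$ are
$$R_P(G_\rho)=\tfrac12\mathbf E_P[1-yM_\rho],\qquad e_P(\rho)=\tfrac14\mathbf E_P[(1-yM_\rho)^2],\qquad d_D(\rho)=\tfrac12\mathbf E_D[1-M_\rho^2].$$

The source and target domains $P_s,P_t$ have marginals $D_s,D_t$. Throughout, $D_s$ is atomless and $w=dD_t/dD_s$ is square integrable. The domain disagreement is
$$\mathrm{dis}_\rho=|d_{D_s}(\rho)-d_{D_t}(\rho)|=\tfrac12\big|\mathbf E_{D_s}[(w-1)M_\rho^2]\big|.$$
Let $\eta_s(x),\eta_t(x)$ be the conditional means of the label, with $\eta_t=\eta_s$ where $w=0$. Summing over the two labels gives
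$$\chi^2(P_t\|P_s)=\chi^2(D_t\|D_s)+\mathbf E_{D_s}\big[w^2\,\xi(\eta_t,\eta_s)\big],\qquad \xi(b,a)=\frac{(b-a)^2}{1-a^2},\tag{1}$$
with the conventions $0/0=0\cdot\infty=0$.

A label of mean $t$ has entropy $\ln2-C(t)$, where
$$C(t)=\tfrac12\big[(1+t)\ln(1+t)+(1-t)\ln(1-t)\big]=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)}.$$
The series shows that $C$ is convex both in $t$ and in $t^2$, and that
$$C(\varphi t)\le\varphi^2C(t)\quad(0\le\varphi\le1),\qquad t^2/2\le C(t)\le t^2\ln2.\tag{2}$$

## 3 Domain Adaptation under a Chi-Squared Shift

The following result refines the analysis of [2].

**Theorem 1** (Theorem 2 and Proposition 4 of [1]). *If $P_s$ and $P_t$ have the same support, every posterior satisfies*
$$R_{P_t}(G_\rho)\le R_{P_s}(G_\rho)+\tfrac12\mathrm{dis}_\rho+\sqrt{\chi^2(P_t\|P_s)\,e_{P_s}(\rho)}.$$

Under the same assumption, the later bound of [3] gives $\frac12d_{D_t}(\rho)+\sqrt{(1+\chi^2(P_t\|P_s))\,e_{P_s}(\rho)}$. Both papers pass to samples through PAC-Bayesian inequalities involving $\mathrm{KL}(\rho\|\pi)/m$, where $\pi$ is a prior.

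To measure what these quantities allow, fix the marginals and numbers $0\le e\le r\le1$, $\gamma\in[0,1]$ and $c\ge\chi^2(D_t\|D_s)$. A *learner* maps a sample $S\sim P_s^m$ to a function $f_S:X\to[-1,1]$, the mean of its predicted label. Its target risk is $R_{P_t}(f_S)=\frac12\mathbf E_{P_t}[1-yf_S(x)]$. This covers Gibbs classifiers, majority votes and all other randomized predictors.

**Definition 1.** Given a list of posteriors $\rho_1,\dots,\rho_n$, a pair $(P_s,P_t)$ with the fixed marginals is *admissible* if $\chi^2(P_t\|P_s)\le c$ and some $\rho$ in the list, called a witness, satisfies
$$R_{P_s}(G_\rho)\le r,\qquad e_{P_s}(\rho)\le e,\qquad \mathrm{dis}_\rho\le\gamma.\tag{3}$$
The minimax target risk is
$$\mathcal R=\sup_{\mathcal H,\,\rho_1,\dots,\rho_n}\ \inf_f\ \sup_{(P_s,P_t)\text{ admissible}}\ \mathbf E_S\,R_{P_t}(f_S).$$

The learner may depend on the list, the parameters and both marginals. A lower bound on $\mathcal R$ therefore holds for any amount of unlabeled data. The choices $r=1$, $e=r$ and $\gamma=1$ remove the first, second and third condition of (3), respectively. We write
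$$\kappa=\frac{\ln n}{m+1},\qquad \Delta=c-\chi^2(D_t\|D_s).$$

## 4 New Results

### 4.1 The Optimal Bound

The hardest tasks turn out to have two kinds of inputs. On *hidden* inputs ($g=1$), the label has bias $\theta$ in both domains, but the sample does not reveal its direction. On *visible* inputs ($g=0$), the direction is known, and the shift lowers the bias from $\theta$ to $\tau$. In both cases, $\mu$ is the confidence of the witness.

**Definition 2.** A *scenario* is a random tuple $(x,g,\theta,\tau,\mu)$ with $x\sim D_s$, $g\in\{0,1\}$, $0\le\tau\le\theta\le1$ and $0\le\mu\le1$. Its value is
$$v=\tfrac12\mathbf E\big[w\,(1-(1-g)\tau)\big].$$
Let $V(\kappa)$ be the supremum of $v$ over the scenarios that satisfy
$$\mathbf E[1-\mu\theta]\le2r,\qquad \mathbf E[1-2\mu\theta+\mu^2]\le4e,\qquad \big|\mathbf E[(w-1)\mu^2]\big|\le2\gamma,\tag{4}$$
$$\mathbf E[g\,C(\theta)]\le\kappa,\qquad \mathbf E[(1-g)\,w^2\xi(\tau,\theta)]\le\Delta.\tag{5}$$

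We use two operations on scenarios.

*Dilution by $t\in[0,1]$.* Independently with probability $1-t$, replace $(g,\theta,\tau,\mu)$ by the *clean* tuple $(0,1,1,1)$. This multiplies $v$ and the five left-hand sides by $t$.

*Purification* (as in [11]). We can make $(g,\theta,\tau,\mu)$ a function of $x$ while preserving any finite list of finite expectations. Indeed, write the tuple as a function of $x$ and an independent uniform variable. The vector of expectations is then an average of vectors produced by functions of $x$. These vectors form a convex set by Lyapunov's theorem, which says that an atomless finite-dimensional vector measure has convex range. A convex subset of $\mathbb R^k$ contains all such averages.

**Theorem 2.** *For all marginals and parameters as above, all $m\ge1$, $n\ge2$ and $\varepsilon\in(0,\frac12]$,*
$$\big(1-n^{-\varepsilon^2/2}\big)\,V\big((1-2\varepsilon)\kappa\big)\ \le\ \mathcal R\ \le\ V(\kappa).$$
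*In particular, for $n\ge16$,*
$$\Big(1-3\sqrt{\tfrac{\ln\ln n}{\ln n}}\Big)V(\kappa)\ \le\ \mathcal R\ \le\ V(\kappa).$$

The lower bound uses Arimoto's strong converse argument [12]. The upper bound uses the information chain rule as in [13], applied to the witness alone, an idea found in [14]. The main new step is the reduction of an arbitrary task to hidden and visible inputs, with no loss in any of the five constraints.

*Proof of the lower bound.* Take a purified scenario that is feasible for $V((1-2\varepsilon)\kappa)$, with value $v$.

**Step 1: the tasks.** Let $A=\{g=1\}$, and let $\nu$ be the finite atomless measure $gw\theta\,dD_s$. Split $A$ into $2^n$ parts of equal $\nu$-measure, indexed by $\{-1,1\}^n$. Let $\sigma_j(x)$ be the $j$-th coordinate of the index of the part containing $x$, and set $\sigma_j=1$ outside $A$. These functions are orthogonal in $L^2(\nu)$.

The posterior $\rho_j$ draws $u$ uniformly from $[-1,1]$ and returns the voter equal to $\sigma_j(x)$ where $u\le\mu(x)$, and to $-\sigma_j(x)$ elsewhere. Thus $M_{\rho_j}=\mu\sigma_j$. The $j$-th pair of domains is defined by
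$$\eta_s^j=\theta\sigma_j,\qquad \eta_t^j=g\theta\sigma_j+(1-g)\tau.$$
By (1), (4) and (5), it is admissible with witness $\rho_j$.

**Step 2: the risk.** Draw $J$ uniformly, draw $S$ from the $J$-th source, and put $p_j=\Pr(J=j\mid S)$. The average target risk of any learner is at least
$$\frac12-\frac12\,\mathbf E\int w\Big|\sum_jp_j\eta_t^j\Big|\,dD_s=v-\frac12\,\mathbf E\int\Big|\sum_jp_j\sigma_j\Big|\,d\nu.$$
By Cauchy–Schwarz and orthogonality, the last integral is at most $\nu(A)(\sum_jp_j^2)^{1/2}$. Moreover, $\sum_jp_j^2\le\max_jp_j$ and $\nu(A)\le D_t(A)\le2v$. The average risk is therefore at least
$$v\Big(1-\sqrt{\mathbf E\max_jp_j}\Big).\tag{6}$$

**Step 3: the witness cannot be identified.** Let $\mathbf E_0$ refer to a sample from the domain with marginal $D_s$ and label mean $(1-g)\theta$. The likelihood ratio of the $j$-th source is
$$\Lambda_j=\prod_{i=1}^m\big(1+y_i\,(g\theta\sigma_j)(x_i)\big).$$
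Put $\psi(t)=\frac12[(1+t)^{1+\varepsilon}+(1-t)^{1+\varepsilon}]$. We have $C''(t)=\frac12[(1+t)^{-1}+(1-t)^{-1}]\ge1$, so Jensen's inequality gives
$$\psi''\le\varepsilon(1+\varepsilon)(C'')^{1-\varepsilon}\le\varepsilon(1+\varepsilon)C''.$$
Integrating twice from $0$ yields $\psi\le1+\varepsilon(1+\varepsilon)C$. Hence
$$\mathbf E_0\Lambda_j^{1+\varepsilon}=\big(\mathbf E\,\psi(g\theta)\big)^m\le n^{\varepsilon(1+\varepsilon)(1-2\varepsilon)},$$
and
$$\mathbf E\max_jp_j=\frac1n\mathbf E_0\max_j\Lambda_j\le\frac1n\Big(\sum_j\mathbf E_0\Lambda_j^{1+\varepsilon}\Big)^{\frac1{1+\varepsilon}}\le n^{\varepsilon(1-2\varepsilon)-\frac{\varepsilon}{1+\varepsilon}}\le n^{-\varepsilon^2}.$$
With (6), this proves the first lower bound.

Dilution gives $V((1-2\varepsilon)\kappa)\ge(1-2\varepsilon)V(\kappa)$. For the second lower bound, take $\varepsilon^2=\ln\ln n/\ln n$, so that $n^{-\varepsilon^2/2}\le\varepsilon$ when $n\ge16$. If this $\varepsilon$ exceeds $\frac12$, the claim is trivial. ∎

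*Proof of the upper bound.* Fix the list of posteriors.

**Step 1: reduction to a random task.** Learners form the unit ball of $L^\infty\big((D_s\otimes\text{counting})^m\otimes D_s\big)$, which is convex and weak-\* compact. The expected target risk on each admissible pair is affine and weak-\* continuous. It suffices to find, for each finitely supported distribution on admissible pairs, a learner of average risk at most $V(\kappa)$. The minimax theorem then gives one learner for each finite set of pairs, and compactness gives one for all pairs.

Let $\omega$ be a pair drawn from such a distribution, and let $J$ be the index of its witness. Given $\omega$, draw $z_1,\dots,z_{m+1}$ independently from its source. Draw $i$ uniformly from $\{1,\dots,m+1\}$ and set
$$(x,y)=z_i,\qquad U=(i,z_1,\dots,z_{i-1},x).$$
All the sources have marginal $D_s$, so $x$ is independent of $(\omega,i,z_1,\dots,z_{i-1})$. Write $\eta_s,\eta_t$ for the label means of $\omega$ at $x$, and $M=M_{\rho_J}(x)$. Define
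$$\alpha=\mathbf E[\eta_s\mid U,J],\qquad \bar\alpha=\mathbf E[\eta_s\mid U],\qquad \bar\beta=\mathbf E[\eta_t\mid U].$$
The learner that draws $i$ and predicts the sign of $\bar\beta$ uses at most $m$ examples. Its average target risk is $\frac12\mathbf E[w(1-|\bar\beta|)]$.

**Step 2: the scenario.** Set
$$\theta=\sqrt{\mathbf E[\alpha^2\mid U]},\qquad \mu=\sqrt{\mathbf E[M^2\mid U]},\qquad \varphi=\frac{|\bar\alpha|}{\theta},\qquad \tau=\Big(\theta-\frac{|\bar\alpha-\bar\beta|}{\varphi}\Big)_+.$$
If $\bar\alpha=0$, take $\varphi=0$ and $\tau=\theta$. Jensen's inequality gives $\varphi\le1$. Given $U$, let $g=0$ with probability $\varphi^2$, and $g=1$ otherwise. Since
$$\varphi^2\tau\le\varphi\tau=\big(|\bar\alpha|-|\bar\alpha-\bar\beta|\big)_+\le|\bar\beta|,$$
the value of this scenario is at least the risk of the learner. It remains to check that the scenario is feasible.

**Step 3: the constraints (4).** The variable $M$ is a function of $(U,J)$, so Cauchy–Schwarz gives $\mathbf E[yM]=\mathbf E[\alpha M]\le\mathbf E[\mu\theta]$. Also $\mathbf E\mu^2=\mathbf EM^2$ and $\mathbf E[w\mu^2]=\mathbf E[wM^2]$. Averaging (3) over $\omega$ gives (4).

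**Step 4: the constraints (5).** By the chain rule for mutual information,
$$\mathbf E[C(\alpha)-C(\bar\alpha)]=I(J;y\mid U)\le\frac{I(J;z_1,\dots,z_{m+1})}{m+1}\le\kappa.$$
Convexity of $C$ in $t^2$ gives $\mathbf E[C(\alpha)\mid U]\ge C(\theta)$, and (2) gives $C(\bar\alpha)\le\varphi^2C(\theta)$. Therefore
$$\mathbf E[gC(\theta)]=\mathbf E[(1-\varphi^2)C(\theta)]\le\kappa.$$
Next, Cauchy–Schwarz and $\mathbf E[\eta_s^2\mid U]\ge\theta^2$ give
$$\varphi^2(\theta-\tau)^2\le(\bar\alpha-\bar\beta)^2\le\mathbf E[\xi(\eta_t,\eta_s)\mid U]\;\mathbf E[1-\eta_s^2\mid U]\le\mathbf E[\xi(\eta_t,\eta_s)\mid U]\,(1-\theta^2).$$
Thus $\varphi^2\xi(\tau,\theta)\le\mathbf E[\xi(\eta_t,\eta_s)\mid U]$. Multiplying by $w^2$, taking expectations and using (1) gives the last constraint. ∎

### 4.2 The Bound over a KL Ball

PAC-Bayesian bounds measure complexity by the divergence from a prior. Define $\mathcal R_{\rm KL}$ as in Definition 1, with the list replaced by $\{\rho:\mathrm{KL}(\rho\|\pi)\le\ln n\}$ and the outer supremum taken over $\mathcal H$ and $\pi$.

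**Theorem 3.** *We have $\mathcal R\le\mathcal R_{\rm KL}\le3V(\kappa)$. If $e=r$, then $\mathcal R_{\rm KL}\le V(\kappa)$.*

*Proof.* Each posterior of a list is within KL divergence $\ln n$ of the average of the list. This gives the first inequality.

For the others, repeat the proof of the upper bound with a different $J$. Given $\omega$, let $J$ consist of $k$ independent voters drawn from the witness $\rho_\omega$, independently of the sample. Let $M\in\{-1,1\}$ be their majority vote at $x$. Then $\mu=1$, and
$$I(J;z_1,\dots,z_{m+1})\le I(J;\omega)\le k\,\mathbf E\,\mathrm{KL}(\rho_\omega\|\pi)\le k\ln n.$$
When $\mu=1$, the constraints (4) reduce to $\mathbf E[1-\theta]\le2e$.

With $k=1$, we obtain $\mathbf E[1-\theta]\le2r$, which settles the case $e=r$.

With $k=3$, consider an example on which a random voter errs with probability $W$. The majority errs on it with probability $3W^2-2W^3\le3W^2$. Hence $\mathbf E[1-\theta]\le6e$ and $\mathbf E[gC(\theta)]\le3\kappa$. Dilution by $\frac13$ makes the scenario feasible. ∎

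Suppose an algorithm has expected target risk bounded, for every $\rho$, by a nondecreasing function of $R_{P_s}(G_\rho)$, $e_{P_s}(\rho)$, $\mathrm{dis}_\rho$, $\chi^2(P_t\|P_s)$ and $\mathrm{KL}(\rho\|\pi)$. By Theorems 2 and 3, this function is at least $(1-o(1))V(\kappa)$ at $(r,e,\gamma,c,\ln n)$ as $n\to\infty$, even if it also depends on the marginals.

### 4.3 On the Unsupervised Estimation of the Divergence

We now evaluate $V$. Let $L(p)=\sup\{D_t(A):D_s(A)\le p\}$. Let $p^*$ be the largest $p\in[0,1]$ for which some $\theta,\mu\in[0,1]$ satisfy
$$p(1-\mu\theta)\le2r,\qquad p(1-2\mu\theta+\mu^2)\le4e,\qquad p\,C(\theta)\le\kappa.$$
We will use repeatedly that $1-\theta\le1-\theta^2\le1-2\mu\theta+\mu^2$. Together with (2), this gives $p^*\le4e+2\kappa$.

**Proposition 4.** *Let $\gamma=1$. For every pair of marginals,*
$$\tfrac12\max\Big\{L(p^*),\ \min\{1,\sqrt{2\Delta e}\}\Big\}\ \le\ V(\kappa)\ \le\ \tfrac12L(p^*)+\sqrt{\Delta e}.$$
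*In particular, $V(\kappa)=\frac12L(p^*)$ under covariate shift ($\Delta=0$).*

*Proof.* For the upper bound, write
$$v=\tfrac12\mathbf E[w(1-(1-g)\theta)]+\tfrac12\mathbf E[(1-g)w(\theta-\tau)].$$
By Cauchy–Schwarz, the second term is at most $\frac12\sqrt{\Delta\,\mathbf E[1-\theta^2]}\le\sqrt{\Delta e}$.

To bound the first term, replace each visible tuple by the clean one with probability $\theta$, and by $(1,0,0,0)$ otherwise. The term is unchanged and now equals $\frac12\mathbf E[wg]$. The constraints involving $r$, $e$ and $\kappa$ still hold. They continue to hold when $\theta$ and $\mu$ are replaced on $\{g=1\}$ by their root mean squares there. Hence $\mathbf Eg\le p^*$, and purification gives $\mathbf E[wg]\le L(p^*)$.

For the first lower bound, hide any set of source mass at most $p^*$, using the $\theta,\mu$ that define $p^*$, and leave the rest clean.

For the second, assume $e>0$, put $z=\sqrt{2\Delta e}$ and take
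$$g=0,\qquad \mu=1,\qquad \theta=(1-2ew)_+,\qquad \tau=(\theta-z)_+.$$
Then $\mathbf E[1-\theta]\le2e$. Where $\theta>0$ we have $1-\theta^2\ge2ew$, so $w^2\xi(\tau,\theta)\le\Delta w$ everywhere. The scenario is feasible, and $1-\tau\ge\min\{1,z\}$. ∎

In particular, some learner has expected target risk at most
$$\tfrac12L\Big(4e+\frac{2\ln n}{m+1}\Big)+\sqrt{\big(c-\chi^2(D_t\|D_s)\big)\,e}.$$
The divergence visible in unlabeled data is thus *subtracted* inside the square root of Theorem 1. The marginals contribute through the function $L$, and the sample size affects only that first term.

The least favorable marginals also admit an exact answer. Put $\Phi(p)=\min\{1,\,p+\sqrt{c\,p(1-p)}\}$, which is nondecreasing on $[0,1]$.

**Proposition 5.** *Let $\gamma=1$, and let $V_{\max}$ be the supremum of $V(\kappa)$ over marginals with $\chi^2(D_t\|D_s)\le c$.*

*(i) If $r=1$, then with $\bar e=p^*/4$,*
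$$V_{\max}=\tfrac12\Phi(p^*)=\min\Big\{\tfrac12,\ 2\bar e+\sqrt{c\,\bar e(1-4\bar e)}\Big\}.$$
*Here $\min\{\frac14,\,e+\frac{\kappa}{4\ln2}\}\le\bar e\le e+\frac\kappa2$. The value is attained without any shift of the labels.*

*(ii) If $e=r$, then*
$$V_{\max}=\min\Big\{\tfrac12,\ \max\Big[R+\sqrt{c\,\big(R(1-R)-p/4\big)}\Big]\Big\},\qquad R=s+\tfrac p2.$$
*The maximum is over $p,t\in[0,1]$ and $s\in[0,\frac{1-p}2]$ such that $s+\frac p2(1-t)\le r$ and $pC(t)\le\kappa$.*

*Proof.* Given a feasible scenario, let $Q_s$ draw its tuple and then a label of mean $(1-g)\theta$. Let $Q_t$ reweight the tuple by $w$ and draw a label of mean $(1-g)\tau$. By (1) and (5), $\chi^2(Q_t\|Q_s)\le c$. For any function $f\in[-1,1]$ of the tuple, put $W=(1-yf)/2$. Cauchy–Schwarz gives
$$v\le\mathbf E_{Q_t}W\le\mathbf E_{Q_s}W+\sqrt{c\operatorname{Var}_{Q_s}W}.\tag{7}$$

(i) Take $f=(1-g)\theta$ and $p=1-\mathbf Ef^2$. Under $Q_s$, the first two moments of $W$ are $p/2$ and $p/4$, so $v\le\Phi(p)/2$.

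We claim that $p\le p^*$. If $p>0$, set $t^2=\mathbf E[g\theta^2]/p$. Then $p(1-t^2)=\mathbf E[1-\theta^2]\le4e$. Since $\mathbf Eg\le p$, inequality (2) and convexity in $t^2$ give $pC(t)\le\mathbf E[gC(\theta)]\le\kappa$. Choosing $\theta=\mu=t$ in the definition of $p^*$ proves the claim.

Conversely, give target mass $\Phi(p^*)$ to a set of source mass $p^*$, with $w$ constant on the set and on its complement. These marginals have divergence at most $c$. Hiding the set and leaving the rest clean gives the value $\Phi(p^*)/2$. The estimates on $\bar e$ follow from (2) with $\mu=\theta$.

(ii) Take $f=1-g$, and set
$$p=\mathbf Eg,\qquad s=\tfrac12\mathbf E[(1-g)(1-\theta)],\qquad t=\mathbf E[\theta\mid g=1],$$
with $t=0$ if $p=0$. These numbers satisfy the stated constraints, by $\mu\le1$ and convexity of $C$. Under $Q_s$, the variable $W$ equals $\frac12$ with probability $p$, equals $1$ with probability $s$, and is $0$ otherwise. Its mean is $R$ and its variance is $\sigma^2=R(1-R)-p/4$. The upper bound follows from (7) and $v\le\frac12$.

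Conversely, given $(p,t,s)$, hide a set of mass $p$ with bias $t$. Use the bias $1-2s/(1-p)$ elsewhere, and set $\mu=1$. If $\sigma=0$ or $R=\frac12$, no shift is needed. Otherwise, define
$$\frac{dQ_t}{dQ_s}=1+k(W-R),\qquad k=\min\Big\{\frac{\sqrt c}{\sigma},\ \frac{1/2-R}{\sigma^2}\Big\}.$$
This density is nonnegative because $\sigma^2\ge R(\frac12-R)$. The divergence is $k^2\sigma^2\le c$, and $\mathbf E_{Q_t}W=\min\{\frac12,R+\sigma\sqrt c\}$. Labels remain fair on the hidden set. Elsewhere their mean decreases to a constant $\tau$, which is nonnegative because $\mathbf E_{Q_t}W\le\frac12$. With $D_t$ the marginal of $Q_t$, this is a feasible scenario of value $\mathbf E_{Q_t}W$. ∎

Fix $c>0$, and let $e\to0$ with $\kappa=o(e)$. Part (i) gives $V_{\max}\sim\sqrt{ce}$. The square-root term of [1] therefore has the best possible constant among all learners, even under covariate shift with a known density ratio.

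In part (ii) with $\kappa=0$, the maximum is attained at $p=0$, where the construction has $D_t=D_s$. The unsupervised estimate of the divergence can thus vanish on a hardest task.

### 4.4 On the Value of the Domain Disagreement

The algorithm of [2] searches for posteriors with a small domain disagreement. The last result measures what the existence of such a posterior is worth to an optimal learner. We write $V_\gamma$ to display the dependence on $\gamma$.

**Proposition 6.** *For all marginals and parameters, $V_0(\kappa)\le V_\gamma(\kappa)\le2V_0(\kappa)$. The constant $2$ cannot be lowered.*

*Proof.* The first inequality is immediate. For the second, take a feasible scenario, which satisfies $\mathbf E[1-\theta]\le4e$. Set $\mu=1$ and dilute by $\frac12$. The result is feasible for $\gamma=0$ and has half the value.

For sharpness, take $r=1$, $\Delta=0$ and $0<e\le\frac14$. Let $w=1/(4e)$ on a set of source mass $4e$, and $w=0$ elsewhere. Proposition 4 gives $V_1(\kappa)=\frac12$.

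Now consider a scenario feasible for $\gamma=0$. We have $\tau=\theta$ on $\{g=0,\,w>0\}$, and $\mathbf E[wg\theta]\le\sqrt{2\kappa}/(4e)$ by (2). Since $\mathbf E[(1-\mu)^2]\le4e$, we also have
$$\mathbf E[w(1-\mu^2)]=\mathbf E[1-\mu^2]\le2\,\mathbf E[1-\mu]\le4\sqrt e.$$
Therefore
$$v\le\tfrac14\mathbf E[w(1-2\mu\theta+\mu^2)]+\tfrac14\mathbf E[w(1-\mu^2)]+\tfrac12\mathbf E[wg\theta]\le\frac14+\sqrt e+\frac{\sqrt{2\kappa}}{8e}.$$
This tends to $\frac14$ when $e\to0$ and $\kappa=o(e^2)$. ∎

Our lower bounds apply to every algorithm. The matching upper bounds hold in expectation, for a learner that knows the marginals and is obtained from the minimax theorem. We leave open the design of an efficient learner reaching $V$, and the exact constant in Theorem 3 when $e<r$.
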